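# The Price of Transfer Learning Through Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning by data augmentation builds one dataset from source models and a small target sample, and passes it to downstream learners that are chosen later. We determine how much negative transfer this design must cause. The *harm* of an augmentation is the worst excess risk it induces in a one-parameter regression, in units of the target-only rate $1/n$. Suppose that the augmentation has to reduce the error of a $d$-parameter least squares fit by a constant factor when the source is accurate. For $d\lesssim n/\log n$, we show that harm of order $\min\{\sqrt d,\,n/d\}$ suffices for every linear class with bounded leverage. Up to a logarithm, no choice of generators, pseudo-labels or weights does better in the worst case. The price is therefore not monotone in $d$, and it peaks at $n^{1/3}$. Beyond the peak, optimal rules must distort the target covariate distribution. For large samples we find the exact trade-off between gain and harm, which is attained by a logistic function of a chi-square statistic. We also show that, for nonlinear classes and up to logarithms, harm $H$ buys the removal of the target noise from $H^2$ directions and no more.

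## 1 Introduction

Generative models make it possible to carry out transfer learning as a preprocessing step. One fits generators on related source domains, adapts them to $n$ labeled target observations, and releases an augmented dataset on which any learner can be trained. The conditional quantile matching framework (TLCQM) of Zhang, Wilkins-Reeves, Lee and Hofleitner (2026) is a general method of this kind. Their risk bound for an empirical risk minimizer (ERM) has a complexity term at the pooled sample size, together with a transfer bias. Their experiments show negative transfer when that bias is large.

For a single task fixed in advance, this danger can be removed. In a Gaussian linear model with $d\ge3$ parameters, James–Stein shrinkage toward the source prediction is never worse than least squares. When the source is exact, it lowers the normalized risk from $d$ to $2$ (James and Stein, 1961). It is natural to ask for a *dataset* with the same two properties:

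1. *Gain:* when the source is accurate, a model of interest has smaller error than under target-only training.
2. *Safety:* whatever the target distribution, other models trained on the same dataset remain about as accurate as under target-only training.

In this paper, we show that the two properties are incompatible and compute the rate at which one is exchanged for the other. The obstruction is a source error of squared size $\sqrt d/n$ in an unknown direction among $d$. Such an error cannot be reliably detected, and it is negligible for the $d$-parameter model. It is $\sqrt d$ times the target-only risk of the one-parameter model that points along it. This suggests a price of $\sqrt d$, which turns out to be correct only up to $d\approx n^{2/3}$. In higher dimensions, randomly distorting the covariate weights is much cheaper than testing the source.

Our contributions are as follows.

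1. **Methodology:** Section 2 introduces two rules that turn a source prediction, such as the calibrated mean of TLCQM, into an augmented dataset. Their safety guarantees hold for all targets with bounded responses and require nothing of the source.
2. **Finite-sample theory:** Theorem 3.4 shows that the price of a constant-factor gain is $\min\{\sqrt d,n/d\}$ up to a logarithm. It also shows that reproducing the target covariate distribution, which is the purpose of density ratio weighting, is suboptimal when $d\gg n^{2/3}$.
3. **Exact and nonlinear theory:** Theorem 3.5 gives the large-sample trade-off with its sharp constant, for every linear class. Theorem 3.6 describes the attainable gains for classes closed under scaling.

Appendix A discusses earlier work and the origin of the techniques.

### 1.1 Notation

A target distribution $P$ is a law on $\mathcal X\times[-1,1]$, with regression function $\mu_P$ and risk $R_P(f)=P[(y-f)^2]$. Here $P[h]=\int h\,dP$. The target sample $(X_i,Y_i)_{i\le n}$ is i.i.d. from $P$, and $P_n$ is its empirical measure. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. The projection of a vector $z$ onto a subspace $W$ is $z_W$, and $\mathrm{clip}_c$ denotes truncation to $[-c,c]$.

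## 2 Proposed Framework

### 2.1 Augmentation Rules and Their Harm

An *augmentation rule* $\mathcal A$ is a measurable, possibly randomized map from the target sample to a finite nonzero measure $\hat Q$ on $\mathcal X\times\mathbb R$ with $\hat Q[y^2]<\infty$. This covers weighted datasets of any size, with real or synthetic covariates and labels. The rule may use any auxiliary information that is independent of the target sample, and we condition on that information throughout. TLCQM is such a rule.

A downstream learner with class $\mathcal F$ computes
$$\hat f_{\mathcal F}\in\arg\min_{f\in\mathcal F}\hat Q[(y-f)^2].$$
Ties are broken in any measurable way. If no minimizer exists, the output is an arbitrary member of $\mathcal F$.

We measure safety on the simplest convex classes. A *segment* is a class $\mathcal S=\{(1-a)f_0+af_1:a\in[0,1]\}$ with $\|f_0\|_\infty,\|f_1\|_\infty\le2$. Learning it means choosing how to blend two given predictors. The *harm* of $\mathcal A$ is
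$$H(\mathcal A)=n\,\sup_P\,\sup_{\mathcal S}\ \mathbb E_P\Big[R_P(\hat f_{\mathcal S})-\min_{f\in\mathcal S}R_P(f)\Big].\tag{1}$$
Target-only training has $H=O(1)$ by Proposition 3.3. Pooling with a fixed proportion of unchecked pseudo-labels has $H$ of order $n$. Using only segments in (1) makes our lower bounds stronger. Remark B.2 extends the upper bounds to convex classes of higher dimension.

We measure gain on a class $\mu_0+V$. Here $\mu_0$ is the source prediction, and $V$ is a linear space with a basis $\phi=(\phi_1,\dots,\phi_d)^T$ that is orthonormal under the anticipated target covariate law $\nu$. If $\mu_0\in V$, the class is $V$ itself. Algorithm 1 summarizes our two rules.

> **Algorithm 1** (Data augmentation with optimal harm).
>
> **Input:** The target sample, $\mu_0$, $\phi$, and a risk level $r\in(0,1)$.
>
> **Step 1:** Compute $\epsilon_i=Y_i-\mu_0(X_i)$, $\Phi_i=\epsilon_i\phi(X_i)$, $\bar\Phi=n^{-1}\sum_i\Phi_i$ and $\hat\Gamma=P_n[\phi\phi^T]$.
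>
> **Step 2:** If $d\le n^{2/3}$, define $(w_i,\tilde Y_i)$ by (2) and (3).
>
> **Step 3:** If $d>n^{2/3}$, define $(w_i,\tilde Y_i)$ by (4) and (5).
>
> **Output:** $\hat Q=n^{-1}\sum_iw_i\,\delta_{(X_i,\tilde Y_i)}$.

### 2.2 Gated Pseudo-Labels

The first rule subtracts the fitted residual from the labels when the residuals look like noise. For a statistic $\alpha\in[0,1]$, called the gate, set
$$w_i=1,\qquad \tilde Y_i=Y_i-\alpha\,\bar\Phi^T\phi(X_i).\tag{2}$$
Algorithm 1 uses
$$\alpha=\mathbf 1\big\{\|\hat\Gamma-I\|_{\rm op}\le\tfrac12,\ U\le L\sqrt d\big\},\qquad U=\frac1n\sum_{i\ne j}\Phi_i^T\Phi_j,\qquad L=1+\frac{32}{\sqrt r}.\tag{3}$$

### 2.3 Tilted Pseudo-Labels

The second rule performs no test. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(f(X_i))_{i\le n}:f\in V\}$, and let $h_i=\Pi_{ii}$ and $\gamma=r/50$. Call $i$ *active* if $h_i\ge\gamma^2d/n$. For active $i$, put
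$$m_i=\mathrm{clip}_{\sqrt{h_i}/\gamma}\big((\Pi\epsilon)_i\big),\qquad\lambda_i=\frac{2m_i}{\gamma h_i},\tag{4}$$
and put $m_i=\lambda_i=0$ otherwise. Draw $\zeta\sim N(0,I_n)$, let $g=\Pi\zeta$, and set
$$w_i=\frac{1+e^{\lambda_ig_i-\lambda_i^2h_i/2}}2,\qquad\tilde Y_i=\mu_0(X_i)+\gamma g_i+\frac{\epsilon_i-m_i}{w_i}.\tag{5}$$

The rule replaces the fitted residual by a much smaller random function $\gamma g$, and this is essentially what the $d$-parameter learner recovers. The information removed from the labels is stored in their correlation with the weights. Indeed, $g_i\sim N(0,h_i)$, so
$$\mathbb E_\zeta[w_i]=1,\qquad\mathbb E_\zeta[\gamma w_ig_i]=m_i,\qquad\mathbb E_\zeta[w_i\tilde Y_i]=Y_i.\tag{6}$$
Every other least squares problem therefore receives unbiased normal equations. The added randomness is spread over $d$ directions, and it averages out more effectively as $d$ grows.

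## 3 Theoretical Analysis

### 3.1 Assumptions

**Assumption 3.1** (Bounded source prediction and leverage). We have $\|\mu_0\|_\infty\le1$. The functions $\phi_1,\dots,\phi_d$ are orthonormal in $L_2(\nu)$, and $|\phi(x)|^2\le\kappa d$ for all $x$.

**Assumption 3.2** (Exact source). The reference target $P_0$ has covariate law $\nu$, regression function $\mu_0$ and constant conditional variance $\sigma^2>0$.

Assumption 3.1 holds with $\kappa=1$ for balanced histograms and with $\kappa=2$ for trigonometric bases. Assumption 3.2 is used only in Sections 3.4 and 3.5, where $\kappa$ may be arbitrary. Neither assumption restricts the supremum in (1).

### 3.2 Target-Only Harm

**Proposition 3.3.** *The rule $\hat Q=P_n$ has $H\le196$.*

This is the familiar $1/n$ rate for convex aggregation of two predictors. It follows from Lemma B.1.

### 3.3 The Price of Transfer in Finite Samples

With unit noise variance, target-only least squares has error about $d/n$. We call $\mathcal A$ *$r$-effective at $P$* if
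$$\mathbb P_P\big(\|\hat f_{\mu_0+V}-\mu_P\|_\nu^2\le rd/n\big)\ge1-r.$$
Small $r$ asks for a large gain with high probability. A value of $r$ near one asks only for an occasional slight gain.

**Theorem 3.4.** *For every $r\in(0,1)$ and $\kappa\ge1$ there is $C=C(r,\kappa)$ such that the following hold whenever $C\le d\le n/(C\log n)$.*

*(a) Under Assumption 3.1, Algorithm 1 is $r$-effective at every $P$ with covariate law $\nu$ and $\|\mu_P-\mu_0\|_\nu^2\le\sqrt d/n$. Its harm satisfies*
$$H\le C\min\Big\{\sqrt d,\ \frac nd\Big\}.$$

*(b) Let $\nu$ be uniform on $\mathcal X=\{1,\dots,d\}$, let $V=\mathbb R^{\mathcal X}$, and let $\mu_0=0$. Under $P_0$, let the label be an independent fair sign. Every rule that is $r$-effective at $P_0$ satisfies*
$$H\ge\frac1C\min\Big\{\sqrt d,\ \frac n{d\log d}\Big\}.$$

*(c) In (b), let $\hat\nu$ be the normalized covariate marginal of $\hat Q$. If in addition $\max_j|d\hat\nu_j-1|\le1/C$ with $P_0$-probability at least $1-1/C$, then $H\ge\sqrt d/C$.*

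The proof is in Appendix B. We note four consequences.

- **Negative transfer is unavoidable.** The lower bound allows the rule to know $P_0$ and $V$ exactly. Better generators and more source data cannot remove it.
- **The price is not monotone.** A constant-factor gain never requires an excess risk above order $n^{-2/3}$ on a segment. For $d\asymp(n/\log n)^{2/3}$, some segment must suffer an excess risk of order at least $n^{-2/3}(\log n)^{-1/3}$. For $d\asymp n/\log n$, the harm falls to $O(\log n)$.
- **Matching the covariate law is costly.** At $d=n^{0.9}$, a rule that reproduces $\nu$ needs harm of order $n^{0.45}$ by part (c). Tilting needs only $n^{0.1}$.
- **The source need not be exact.** One may take $\mu_0$ to be the clipped TLCQM mean, calibrated on an auxiliary target sample. Part (a) gives the gain once its squared error is below $\sqrt d/n$, and gives the harm bound in every case.

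### 3.4 The Exact Trade-Off

We now let $n\to\infty$ with $V$ and $P_0$ fixed. For a sequence of rules $\mathcal A=(\mathcal A_n)$ and a class $\mathcal F\subset V$, define
$$\mathsf H(\mathcal A)=\limsup_n\frac{H(\mathcal A_n)}{\sigma^2},\qquad\mathsf R(\mathcal A,\mathcal F)=\sup_{M>0}\limsup_n\mathbb E_{P_0}\min\Big\{\frac n{\sigma^2}\|\hat f_{\mu_0+\mathcal F}-\mu_0\|_\nu^2,\ M\Big\}.$$
The truncation discards rare degenerate designs. Target-only training has $\mathsf R(\mathcal A,V)=d$.

Fix $r\in(0,1)$ and let $\xi\sim N(0,1)$. For $a>0$, let
$$p_a(t)=\frac1{1+e^{a(t-t_a)}},$$
where $t_a$ is the unique number with $\mathbb E(1-p_a(\xi))^2=r$. Define
$$\Psi(r)=\sup_{a>0}\ a\,\mathbb E\,p_a(a+\xi)^2.$$

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, for every $r\in(0,1)$ we have $0<\Psi(r)<\infty$ and*
$$\inf\{\mathsf H(\mathcal A):\mathsf R(\mathcal A,V)\le rd\}=(\Psi(r)+o(1))\sqrt{2d}\qquad(d\to\infty).$$
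*For fixed $r$ and $\sigma$, the $o(1)$ term is uniform over $\nu$, $P_0$ and $V$. The infimum is approached by rules of the form (2), with a gate that is logistic in $n|\bar\Phi|^2$.*

The proof is in Appendix C.3. In the Gaussian limit, James–Stein shrinkage has worst-case risk about $d/4$ along a single direction (Efron and Morris, 1972; Rao and Shinozaki, 1978). Used as an augmentation, it would pay the square of the optimal order.

### 3.5 General Function Classes

Identify $V$ with $\mathbb R^d$ through $\phi$. Call a closed set $\mathcal F\subset V$ *scalable* if $\mathcal F\ne\{0\}$ and $a\mathcal F\subset\mathcal F$ for all real $a$. Convexity is not required. Examples are sparse linear models, low-rank models, and regression trees with a bounded number of leaves on a finite covariate space. Put
$$\|z\|_{\mathcal F}=\max\{\langle z,f\rangle:f\in\mathcal F,\ |f|=1\}.$$
With $Z\sim N(0,I_d)$, target-only training has $\mathsf R=\mathbb E\|Z\|_{\mathcal F}^2$.

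**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold. In (a) and (b), let $\mathcal A$ be any sequence of rules with $\mathsf H=\mathsf H(\mathcal A)<\infty$, and put $\Lambda=400(1+\sqrt{\mathsf H})^4$.*

*(a) If $V_1,\dots,V_k\subset V$ are orthogonal subspaces and $\mathsf R(\mathcal A,V_j)\le(1-\gamma_j)\dim V_j$ with $\gamma_j\ge0$, then*
$$\sum_j\gamma_j^4\dim V_j\le\Lambda.$$

*(b) There is a subspace $W$ with $\dim W\le\Lambda$ such that, for every scalable $\mathcal F$ and a universal $c>0$,*
$$\mathsf R(\mathcal A,\mathcal F)\ge\frac c{\log^2(2d)}\,\mathbb E\|Z-Z_W\|_{\mathcal F}^2.$$

*(c) Conversely, for every subspace $W$ of dimension $m\ge1$ there is a sequence of rules such that, for every scalable $\mathcal F$,*
$$\mathsf H\le C(\sigma)\big(\sqrt{m\log(2d)}+\log(2d)\big),\qquad\mathsf R(\mathcal A,\mathcal F)\le2\,\mathbb E\|Z-Z_W\|_{\mathcal F}^2+\frac1d.$$

The proof is in Appendix C.4. Part (a) says that all tasks draw on one budget. In particular, a rule with bounded harm can remove only a fraction $O(d^{-1/4})$ of the error of a $d$-parameter model. By parts (b) and (c), a rule with harm $\mathsf H$ can remove the target noise from about $\mathsf H^2$ directions. Outside those directions, every scalable class keeps its target-only complexity up to logarithms, however many synthetic observations are added.

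## 4 Discussion

A dataset that serves all learners is more constrained than a collection of task-specific transfer procedures. The negative transfer observed by Zhang et al. (2026) can be reduced to the rates above, but no refinement of the calibration can eliminate it while keeping the gain.

Several questions remain. The bounds in Theorem 3.4 differ by a factor $\log d$ in the tilted regime. Its lower bound concerns histograms, and other linear classes may be cheaper when $d$ is a large power of $n$. Theorems 3.5 and 3.6 cover every class of the stated kind, but take $n\to\infty$ first. Our rules are designed for squared loss and for a specified space $V$. We have not determined the price of protecting learners with other losses.

## References

- Angelopoulos, A., Duchi, J., Zrnic, T. (2023). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
- Armstrong, T., Kline, P., Sun, L. (2025). Adapting to misspecification. *Econometrica* 93.
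- Bashari, M., Lee, Y., Lotan, R. M., Dobriban, E., Romano, Y. (2026). General synthetic-powered inference. *ICML*; arXiv:2509.20345.
- Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12.
- Brown, L. D., Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- Cai, T. T., Low, M. G., Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* 13.
- Chakraborty, A., Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- Chen, A., Feng, Y. (2026). Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876.
- De Luca, G., Magnus, J. R. (2021). Weak versus strong dominance of shrinkage estimators. Tinbergen Institute Discussion Paper 2021-007/III.
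- Efron, B., Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II. *J. Amer. Statist. Assoc.* 67.
- Hanneke, S., Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Ann. Statist.* 50.
- Hanneke, S., Xu, M. (2026). When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774.
- Hodges, J. L., Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23.
- Ingster, Y. I., Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Jain, A., Montanari, A., Sasoglu, E. (2024). Scaling laws for learning with real and surrogate data. *NeurIPS*.
- James, W., Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*
- Kulynych, B., Stadler, T., Raisaro, J. L., Troncoso, C. (2026). Should I use synthetic data for that? arXiv:2602.03791.
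- Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.
- Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.
- Rao, C. R., Shinozaki, N. (1978). Precision of individual estimators in simultaneous estimation of parameters. *Biometrika* 65.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Zhang, Y., Wilkins-Reeves, S., Lee, W., Hofleitner, A. (2026). Transfer learning through conditional quantile matching. arXiv:2602.02358.

## A Other Related Work

**Safe use of auxiliary data:** Jain et al. (2024) tune the weight of surrogate data for a given learning problem. Angelopoulos et al. (2023) and Bashari et al. (2026) protect a given inferential procedure. Lower bounds on adaptation for a single target task are due to Hanneke and Kpotufe (2022), Hanneke and Xu (2026), and Chakraborty and Maity (2026). Chen and Feng (2026) study the limits of reweighting for one classification task, and Kulynych et al. (2026) discuss the need to validate augmentation on target data. Our obstruction is different: it arises because several tasks share one dataset.

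**Shrinkage with limited risk:** Optimizing risk at a guess, subject to a bound on the worst case, goes back to Hodges and Lehmann (1952). It was developed by Bickel (1984), Brown and Low (1996), and Armstrong et al. (2025). The closest work is that of Efron and Morris (1972), whose limited translation rules protect the $d$ coordinate axes while retaining most of the James–Stein gain. Our Gaussian limit problem requires protecting every direction. De Luca and Magnus (2021) analyze the mean squared error matrix of particular shrinkage estimators, and Cai et al. (2007) prove trade-offs between global and pointwise risk.

**Techniques:** The $\sqrt d$ detection scale, chi-square mixture bounds and quadratic test statistics are classical (Li, 1989; Ingster and Suslina, 2003). The weights in (5) use the Cameron–Martin density. We also use Le Cam's limit experiments and Pisier's $K$-convexity inequality. To our knowledge, the tilted rule, the $\min\{\sqrt d,n/d\}$ law, the frontier $\Psi$ and inequality (13) are new.

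## B Proofs for the Finite-Sample Results

### B.1 Excess Risk on a Segment

For bounded functions $u$ and $f$, put $e(u,f)=\hat Q[u(y-f)]-P[u(y-f)]$.

**Lemma B.1.** *Let $\hat Q=n^{-1}\sum_iw_i\delta_{(X_i,\tilde Y_i)}$ with all $w_i\ge\omega\in(0,1]$. Suppose that, under $P$,*
$$\mathbb E\,e(u,f)^2\le D\,P[u^2]/n\qquad\text{for all bounded }u\text{ and all }\|f\|_\infty\le2.\tag{7}$$
*Then, for every segment $\mathcal S$ and every $\eta\in(0,1)$,*
$$n\,\mathbb E\Big[R_P(\hat f_{\mathcal S})-\min_{\mathcal S}R_P\Big]\le\Big(\frac{\sqrt D}{\omega(1-\eta)}+\frac4\eta\Big)^2.$$

*Proof.* Let $u=f_1-f_0$ and $q=P[u^2]$. We may assume $q>0$. Let $f^*$ minimize $R_P$ on $\mathcal S$, and put $e=|e(u,f^*)|$. If $\hat f_{\mathcal S}=f^*$, the excess risk is zero. Otherwise, after possibly changing the sign of $u$, we have $\hat f_{\mathcal S}=f^*+au$ with $0<a\le1$.

Optimality of $f^*$ gives $\beta:=-P[u(y-f^*)]\ge0$, and the excess risk equals $a^2q+2a\beta$. Optimality of $\hat f_{\mathcal S}$ gives
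$$a\,\hat Q[u^2]\le\hat Q[u(y-f^*)]\le e-\beta.$$
Put $\omega'=\omega(1-\eta)$. On the event $P_n[u^2]\ge(1-\eta)q$, the excess risk is therefore at most
$$\frac{(e-\beta)^2+2\beta(e-\beta)}{\omega'^2q}\le\frac{e^2}{\omega'^2q}.\tag{8}$$
Since $|u|\le4$, Chebyshev's inequality bounds the probability of the complementary event by $16/(n\eta^2q)$. On that event, the excess risk is at most $q+2e$. By the Cauchy–Schwarz inequality, its expectation is thus at most
$$\frac D{n\omega'^2}+\frac{16}{n\eta^2}+\frac{8\sqrt D}{n\eta}.\qquad\square$$

For $\hat Q=P_n$, condition (7) holds with $D=9$ because $|y-f|\le3$. Taking $\omega=1$ and $\eta=1/2$ proves Proposition 3.3.

**Remark B.2.** Let $\mathcal F$ be a compact convex class of functions bounded by $2$, whose differences span a $k$-dimensional space with $L_2(P)$-orthonormal basis $u_1,\dots,u_k$. Consider the event that $P_n[u^2]\ge P[u^2]/2$ throughout this space. On it, (8) with $u=\hat f_{\mathcal F}-f^*$ bounds the excess risk by $4\omega^{-2}\sum_je(u_j,f^*)^2$. Under (7), this bound has expectation at most $4\omega^{-2}Dk/n$.

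**Lemma B.3.** *Consider rule (2) with $|\phi|^2\le\kappa d$ and a gate satisfying $n\alpha^2|\bar\Phi|^2\le M$ surely. For a target $P$, let $\Gamma=P[\phi\phi^T]$ and $x=n|\mathbb E\Phi_1|^2$. Then (7) holds with*
$$\sqrt D=3+2\|\Gamma\|_{\rm op}+\sqrt{\kappa dM/n}+\sqrt{\|\Gamma\|_{\rm op}\,x\,\mathbb E\alpha^2}.$$

*Proof.* Let $q=P[u^2]$ and $v=P[\phi u]$, so that $|v|^2\le\|\Gamma\|_{\rm op}q$. We have
$$e(u,f)=\underbrace{(P_n-P)[u(y-f)]}_{\textbf{Term I}}-\underbrace{\alpha\langle\bar\Phi-\mathbb E\Phi_1,v\rangle}_{\textbf{Term II}}-\underbrace{\alpha\langle\bar\Phi,P_n[\phi u]-v\rangle}_{\textbf{Term III}}-\underbrace{\alpha\langle\mathbb E\Phi_1,v\rangle}_{\textbf{Term IV}}.$$
The four second moments are bounded as follows.

- **Term I:** by $9q/n$.
- **Term II:** by $4v^T\Gamma v/n\le4\|\Gamma\|_{\rm op}^2q/n$, since $|\epsilon_i|\le2$.
- **Term III:** by $(M/n)\,\mathbb E|P_n[\phi u]-v|^2\le(M/n)\,\kappa dq/n$.
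- **Term IV:** by $(x/n)\|\Gamma\|_{\rm op}\,q\,\mathbb E\alpha^2$.

Minkowski's inequality completes the proof. $\square$

### B.2 Proof of Theorem 3.4(a)

In this subsection, $C'$ denotes constants depending only on $(r,\kappa)$. When the covariate law is $\nu$, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$\mathbb P(\|\hat\Gamma-I\|_{\rm op}>\gamma)\le2d\exp\Big(-\frac{\gamma^2n}{3\kappa d}\Big)\le\frac r3\tag{9}$$
for $\gamma=r/50$ and sufficiently large $C$.

**Harm of the gated rule.** Here $d\le n^{2/3}$. Fix any $P$.

Suppose first that $\|\Gamma\|_{\rm op}>3$, and let $v$ be a top unit eigenvector of $\Gamma$. An open gate requires $P_n[(v^T\phi)^2]\le3/2$, which is less than half its mean. By the scalar Chernoff bound, this has probability at most $e^{-3n/(8\kappa d)}\le1/n$. A closed gate returns $P_n$, and the excess risk on a segment never exceeds $9$. Such a $P$ therefore contributes at most $196+9$ to (1).

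Suppose next that $\|\Gamma\|_{\rm op}\le3$, so that $\Omega=\mathbb E\Phi_1\Phi_1^T\preceq12I$. The mean and variance formulas for U-statistics give
$$\mathbb EU=\frac{n-1}n\,x,\qquad\operatorname{Var}U\le4n\,(\mathbb E\Phi_1)^T\Omega\,\mathbb E\Phi_1+2\operatorname{tr}\Omega^2\le48x+288d.\tag{10}$$
If $x>4L\sqrt d$, then $\mathbb EU-L\sqrt d\ge x/4$, and Chebyshev's inequality gives $\mathbb E\alpha^2\le16(48x+288d)/x^2$. Hence $x\,\mathbb E\alpha^2\le C'\sqrt d$ for every $x$.

Since $n|\bar\Phi|^2=U+n^{-1}\sum_i|\Phi_i|^2$, we may take $M=L\sqrt d+4\kappa d$ in Lemma B.3. Then $\kappa dM/n\le C'd^2/n\le C'\sqrt d$. Lemma B.1 yields $H\le C'\sqrt d$.

**Gain of the gated rule.** Let $P$ be as in the theorem. Bessel's inequality gives $x\le\sqrt d$. By (10),
$$\mathbb P(U>L\sqrt d)\le336/(L-1)^2\le r/3.$$
Also $\mathbb E|\bar\Phi|^2\le5d/n$, so $|\bar\Phi|^2\le15d/(rn)$ with probability at least $1-r/3$.

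Outside these two exceptional events and the one in (9), the gate is open and the ERM is $\mu_0+\phi^T(\hat\Gamma^{-1}-I)\bar\Phi$. Moreover, $\|\hat\Gamma^{-1}-I\|_{\rm op}\le2\gamma$. For large $C$, it follows that
$$\|\hat f_{\mu_0+V}-\mu_P\|_\nu^2\le\frac{120\gamma^2d}{rn}+\frac{2\sqrt d}n\le\frac{rd}n.$$

**Harm of the tilted rule.** Fix any $P$, a bounded $u$, and $\|f\|_\infty\le2$. Put $c_i=\mu_0(X_i)-f(X_i)$, so that $|c_i|\le3$. By (5),
$$e(u,f)=(P_n-P)[u(y-f)]+\frac1n\sum_iu(X_i)F_i(g_i),\qquad F_i(g_i)=(w_i-1)c_i+\gamma w_ig_i-m_i.$$
Condition on the sample. Each $F_i(g_i)$ has mean zero by (6), and
$$F_i'=\lambda_i(w_i-\tfrac12)(c_i+\gamma g_i)+\gamma w_i.$$
Definition (4) ensures that $\lambda_i^2h_i\le4\gamma^{-4}$ and $\lambda_i^2\le4\gamma^{-6}n/d$. The first bound gives $\mathbb E_\zeta w_i^4\le C'$, and $h_i\le1$ gives $\mathbb E_\zeta g_i^4\le3$. Consequently, $\mathbb E_\zeta F_i'(g_i)^2\le C'n/d$.

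We apply the Gaussian Poincaré inequality, $\operatorname{Var}F(\zeta)\le\mathbb E|\nabla F(\zeta)|^2$, and obtain
$$\mathbb E_\zeta\Big(\frac1n\sum_iu(X_i)F_i(g_i)\Big)^2\le\frac1{n^2}\,\mathbb E_\zeta\Big|\Pi\big(u(X_i)F_i'(g_i)\big)_{i\le n}\Big|^2\le\frac{C'}d\,P_n[u^2].$$
Thus (7) holds with $D\le C'n/d$. Since $w_i\ge1/2$, Lemma B.1 gives $H\le C'n/d$.

**Gain of the tilted rule.** Write the values of $\hat f_{\mu_0+V}-\mu_0$ at the design points as $\gamma g+\rho$, where $\Pi\rho=\rho$. The normal equations are $\Pi\operatorname{diag}(w)\rho=\Pi(\epsilon-m)$. Taking the inner product with $\rho$ gives
$$|\rho|\le2|\Pi\epsilon-m|.$$

Write $\epsilon=b+\epsilon^\circ$, where $b_i=(\mu_P-\mu_0)(X_i)$, so that $\mathbb E|b|^2\le\sqrt d$. Given the design, the $\epsilon_i^\circ$ are independent and centered, have variance at most $1$, and are bounded by $2$. Therefore $(\Pi\epsilon^\circ)_i$ has conditional second moment at most $h_i$ and fourth moment at most $7h_i^2$.

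Let $m^\circ$ be the vector $m$ computed from $\epsilon^\circ$ instead of $\epsilon$. We have $|t-\mathrm{clip}_c(t)|\le t^2/c$. An active coordinate therefore contributes at most $7\gamma^2h_i$ to the conditional expectation of $|\Pi\epsilon^\circ-m^\circ|^2$. The inactive coordinates contribute at most $\gamma^2d$ in total. Since $\sum_ih_i\le d$ and $t\mapsto t-\mathrm{clip}_c(t)$ is $1$-Lipschitz,
$$\mathbb E|\Pi\epsilon-m|^2\le2\sqrt d+16\gamma^2d.$$
For large $C$, this gives
$$\mathbb E|\gamma g+\rho|^2\le130\gamma^2d+16\sqrt d\le146\gamma^2d.$$
By Markov's inequality and (9), with probability at least $1-r$ we have both $|\gamma g+\rho|^2\le292\gamma^2d/r$ and $\hat\Gamma\succeq I/2$. On this event,
$$\|\hat f_{\mu_0+V}-\mu_P\|_\nu^2\le\frac{1168\gamma^2d}{rn}+\frac{2\sqrt d}n\le\frac{rd}n.\qquad\square$$

### B.3 Proof of Theorem 3.4(b) and (c)

Rescaling $\hat Q$ does not change any ERM, so we take it to be a probability measure. Define vectors in $\mathbb R^d$ by
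$$t_j=\hat Q[y\mathbf 1\{x=j\}],\qquad z_j=P_n[y\mathbf 1\{x=j\}],\qquad\Delta_j=\hat\nu_j-1/d.$$
The ERM over $V$ is a vector $\hat f$ satisfying $t_j=\hat\nu_j\hat f_j$ for every $j$. Put $\delta=(1-\sqrt r)/8$ and $c_0=(1-r)/4$.

**Step 1: Harm controls the covariate distortion.** For $s\in\{\pm1\}^d$ with average $\bar s$, let $v=(s-\bar s)/2$. On the segment $\{v+a:|a|\le1\}$, the ERM has $\hat a=\mathrm{clip}_1(\hat Q[y]-\hat Q[v])$. Its excess risk under $P_0$ is $\hat a^2$. The same holds with $0$ in place of $v$.

Since $|\hat Q[v]|\le1$, we have
$$|\hat Q[v]|\le\min\{1,|\hat Q[y]-\hat Q[v]|\}+\min\{1,|\hat Q[y]|\},$$
and hence $\mathbb E_{P_0}\hat Q[v]^2\le4H/n$. Now $\hat Q[v]=\langle\Delta,s\rangle/2$. Averaging over $s$ gives
$$\mathbb E_{P_0}|\Delta|^2\le16H/n.\tag{11}$$

**Step 2: An event of constant probability.** Let $A$ be the event on which all of the following hold:

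1. $|\hat f|\le d\sqrt{r/n}$.
2. $\big|n|z|^2-1\big|\le\delta$ and $\max_j|z_j|\le4\sqrt{\log d/(nd)}$.
3. $\sqrt d\,|\Delta|\le1$ and $d\sqrt n\,\big(\sum_j\Delta_j^2z_j^2\big)^{1/2}\le\delta$.

Under $P_0$, condition 1 has probability at least $1-r$ by effectiveness. The variable $n|z|^2$ has mean $1$ and variance at most $2/d$. Each $nz_j$ is a sum of independent centered terms bounded by $1$, with total variance $n/d\ge\log d$. The Chebyshev and Bernstein inequalities show that condition 2 fails with probability at most $2/(d\delta^2)+2/d^2$.

For part (b), we may assume $H\le c_1n/(d\log d)$ for a small constant $c_1=c_1(r)$, since otherwise the claim holds. Given condition 2, condition 3 follows from $4\sqrt{d\log d}\,|\Delta|\le\delta$. By (11), this fails with probability at most $256c_1/\delta^2$.

For part (c), condition 3 follows from condition 2 and $\max_j|d\Delta_j|\le1/C$.

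In both cases, $\mathbb P_{P_0}(A)\ge2c_0$ for large $C$.

**Step 3: Undetectable alternatives.** Put $\tau^2=c_0\sqrt d/n$. Let $P_s$ have covariate law $\nu$ and labels in $\{\pm1\}$ with mean $\tau s_j$ at $x=j$. Draw $s$ uniformly from $\{\pm1\}^d$, and then draw the sample from $P_s$. Denote probability and expectation in this experiment by $\bar{\mathbb P}$ and $\bar{\mathbb E}$.

The chi-square divergence of the law of this sample from $P_0^n$ is
$$\mathbb E_{s,s'}\Big(1+\frac{\tau^2\langle s,s'\rangle}d\Big)^n-1\le\exp\Big(\frac{n^2\tau^4}{2d}\Big)-1\le c_0^2.$$
It follows that $\bar{\mathbb P}(A)\ge c_0$.

Given the sample and the randomization of the rule, the mean of $s_j$ is $b_j=\tanh(\lambda nz_j)$, where $\lambda=\operatorname{artanh}\tau\in[\tau,2\tau]$. On $A$, we have $\lambda n\max_j|z_j|\le8(\log d/\sqrt d)^{1/2}$. For large $C$, this implies
$$\langle z,b\rangle\ge(1-\delta)\lambda n|z|^2\ge(1-\delta)^2\lambda.$$
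Using $t_j=(1/d+\Delta_j)\hat f_j$ and $|b_j|\le\lambda n|z_j|$, we also have on $A$
$$\langle t,b\rangle\le\lambda n|\hat f|\Big(\frac{|z|}d+\big(\textstyle\sum_j\Delta_j^2z_j^2\big)^{1/2}\Big)\le\lambda\big(\sqrt r(1+\delta)+\delta\big).$$
Therefore $\langle z-t,b\rangle\ge4\delta\tau$ on $A$. Conditional Jensen's inequality gives
$$\bar{\mathbb E}\big[\mathbf 1_A\langle z-t,s\rangle^2\big]\ge16\delta^2\tau^2c_0.$$

**Step 4: The harmed task.** On $A$,
$$\sum_j|t_j|\le|\hat f|\big(d^{-1/2}+|\Delta|\big)\le2\sqrt{d/n}\le2.$$
Since $\hat Q[s^2]=1$, the ERM on the segment $\{as:|a|\le2\}$ then has coefficient $\langle t,s\rangle$. Its excess risk under $P_s$ is $(\langle t,s\rangle-\tau)^2$. Under $P_s$, the variable $\langle z,s\rangle$ has mean $\tau$ and variance at most $1/n$. Thus
$$\bar{\mathbb E}\big[\mathbf 1_A\langle z-t,s\rangle^2\big]\le2(1+H)/n.$$
Combining this with Step 3 gives $1+H\ge8\delta^2c_0^2\sqrt d$. Both claims follow for large $C$. $\square$

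## C Proofs for the Large-Sample Results

### C.1 Reduction to a Gaussian Experiment

Write $\mathbb E_\theta$ for expectation when $Z\sim N(\theta,I_d)$.

**Lemma C.1.** *Let Assumptions 3.1 and 3.2 hold.*

*(a) If $\mathsf H=\mathsf H(\mathcal A)<\infty$, there is a randomized estimator $T$ based on $Z$ such that, for all $\theta,v\in\mathbb R^d$ and all scalable $\mathcal F$,*
$$\mathbb E_\theta\langle T-\theta,v\rangle^2\le\mathsf H|v|^2,\qquad\mathsf R(\mathcal A,\mathcal F)\ge\mathbb E_0\|T\|_{\mathcal F}^2.$$

*(b) Let $W\subset V$ be a subspace, and let $\chi:[0,\infty)\to[0,1]$ be continuous with $\sup_tt\chi(t)<\infty$. Put $J=\sup_{\theta\in W}|\theta|^2\,\mathbb E_\theta\chi(|Z_W|^2)^2$. There is a sequence of gated rules such that, for all scalable $\mathcal F$ and all $\eta\in(0,1)$,*
$$\mathsf R(\mathcal A,\mathcal F)=\mathbb E_0\big\|Z-\chi(|Z_W|^2)Z_W\big\|_{\mathcal F}^2,\qquad\sqrt{\mathsf H(\mathcal A)}\le\frac{\sqrt J+5/\sigma}{1-\eta}+\frac4{\sigma\eta}.$$

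*Proof.* Normalize $\hat Q$ to a probability measure, and put
$$\Gamma_Q=\hat Q[\phi\phi^T],\qquad T_n=\frac{\sqrt n}\sigma\hat Q[\phi(y-\mu_0)],\qquad Z_n=\frac{\sqrt n}\sigma\bar\Phi.$$
If $\Gamma_Q$ is invertible, the ERM $\mu_0+f$ over a scalable class exists. Minimizing along each line through the origin shows that
$$\frac n{\sigma^2}f^T\Gamma_Qf=\max_{v\in\mathcal F\setminus\{0\}}\frac{\langle T_n,v\rangle^2}{v^T\Gamma_Qv}.$$
Hence, if $\Gamma_Q\to I$ in probability and $T_n\Rightarrow T$, then $n|f|^2/\sigma^2\Rightarrow\|T\|_{\mathcal F}^2$. We use this fact in both parts.

**Part (a).** Let $|v|\le1/2$ be a function with $\nu[v]=0$. On the segment $\{\mu_0+v+a:|a|\le1/2\}$, the excess risk under $P_0$ is $\mathrm{clip}_{1/2}(\hat Q[y-\mu_0]-\hat Q[v])^2$. Finite harm forces it to zero in probability. Comparing with $v=0$ gives $\hat Q[v]\to0$. Applying this to the centered and rescaled products $\phi_j\phi_k$ gives $\Gamma_Q\to I$.

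Now let $v\in\mathbb R^d$ be a unit vector, $u=v^T\phi$ and $c=1/\|u\|_\infty$. On the segment $\{\mu_0+au:|a|\le c\}$, the ERM has
$$\hat a=\mathrm{clip}_c\Big(\frac{\sigma\langle T_n,v\rangle}{\sqrt n\,v^T\Gamma_Qv}\Big).$$
Under $P_0$ its excess risk is $\hat a^2$, so $T_n$ is tight. Choose a subsequence along which $(Z_n,T_n)\Rightarrow(Z,T)$ under $P_0$. The risk inequality follows.

Let $P_{\theta,n}$ have density $1+\theta^T\phi(x)(y-\mu_0(x))/(\sigma\sqrt n)$ with respect to $P_0$. For large $n$, this is a target distribution with covariate law $\nu$ and regression function $\mu_0+\sigma\theta^T\phi/\sqrt n$. The log-likelihood ratio of the sample is $\langle\theta,Z_n\rangle-|\theta|^2/2+o_{P_0}(1)$.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), $(Z_n,T_n)$ converges under $P_{\theta,n}$ to the null limit law reweighted by $e^{\langle\theta,Z\rangle-|\theta|^2/2}$. In this limit $Z\sim N(\theta,I)$, and the conditional law of $T$ given $Z$ does not depend on $\theta$. By contiguity, $\Gamma_Q\to I$ still holds.

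The excess risk on the last segment under $P_{\theta,n}$ is $(\hat a-\sigma\langle\theta,v\rangle/\sqrt n)^2$. After multiplication by $n/\sigma^2$, it converges in law to $\langle T-\theta,v\rangle^2$. Fatou's lemma proves the harm inequality.

**Part (b).** Apply (2) with an orthonormal basis of $W$ in place of $\phi$. Compute $\bar\Phi$, $\hat\Gamma$ and $\hat\Omega=n^{-1}\sum_i\Phi_i\Phi_i^T$ in that basis, and use the gate
$$\alpha=\chi\big(n|\bar\Phi|^2/\sigma^2\big)\,\mathbf 1\big\{\|\hat\Gamma-I\|_{\rm op}\le n^{-1/4},\ \|\hat\Omega-\sigma^2I\|_{\rm op}\le n^{-1/4}\big\}.$$
Under $P_0$, the indicator tends to one and $T_n\Rightarrow Z-\chi(|Z_W|^2)Z_W$. This gives the risk formula.

For the harm, take any sequence of targets $P^{(n)}$, with population matrices $\Gamma$ and $\Omega$. By passing to subsequences, it suffices to consider two cases.

In the first case, $\|\Gamma-I\|_{\rm op}$ or $\|\Omega-\sigma^2I\|_{\rm op}$ exceeds $2n^{-1/4}$ for every $n$. Hoeffding's inequality, applied to each entry, gives $\mathbb P(\alpha\ne0)=o(1/n)$. The target-only bound of Lemma B.1, with $D=9$, then applies up to $o(1)$.

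In the second case, $\Gamma\to I$ and $\Omega\to\sigma^2I$. Put $\theta_n=\sqrt n\,\mathbb E\Phi_1/\sigma$. We may assume that $\theta_n$ converges or that $|\theta_n|\to\infty$.

- If $\theta_n\to\theta$, the central limit theorem for bounded triangular arrays gives $\sqrt n\bar\Phi/\sigma\Rightarrow N(\theta,I)$. Hence $\limsup|\theta_n|^2\mathbb E\alpha^2\le J$.
- If $|\theta_n|\to\infty$, we use that $\sqrt n\bar\Phi/\sigma-\theta_n$ has bounded fourth moments and that $\chi(t)=O(1/t)$. Splitting according to whether $|\sqrt n\bar\Phi/\sigma|\ge|\theta_n|/2$ gives $\mathbb E\alpha^2=O(|\theta_n|^{-4})$.

The constant $M$ in Lemma B.3 does not depend on $n$, and $x=\sigma^2|\theta_n|^2$. That lemma therefore gives $\sqrt D\le5+\sigma\sqrt J+o(1)$. Lemma B.1 completes the proof. $\square$

### C.2 An Information Inequality

Let $T$ be as in Lemma C.1(a), and put $G=Z-T$ and $\bar H=(1+\sqrt{\mathsf H})^2$. Minkowski's inequality gives $\mathbb E_\theta\langle G,v\rangle^2\le\bar H|v|^2$ for all $\theta$ and $v$.

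**Lemma C.2.** *Let $0\preceq S\prec I$, and put $L_S(z)=\det(I-S)^{1/2}e^{z^TSz/2}$. For every $d\times d$ matrix $A$,*
$$\mathbb E_0\big[L_S(Z)\langle G,ASZ\rangle^2\big]\le\bar H\operatorname{tr}\big(AS(I-S)^{-1}A^T\big).\tag{12}$$
*Moreover, the matrix $B=\mathbb E_0[GZ^T]$ satisfies*
$$\|B^TB\|_{\rm HS}\le5\bar H.\tag{13}$$

*Proof.* Draw $\theta\sim N(0,S(I-S)^{-1})$ and then $Z\sim N(\theta,I)$. The marginal density of $Z$ relative to $N(0,I)$ is $L_S$, and $\mathbb E[\theta\mid Z,T]=SZ$. For each $\theta$, we test in the direction $v=A\theta$. Conditional Jensen's inequality gives
$$\mathbb E\langle G,ASZ\rangle^2\le\mathbb E\langle G,A\theta\rangle^2\le\bar H\,\mathbb E|A\theta|^2,$$
which is (12).

For (13), assume $k=\|B^TB\|_{\rm HS}>0$. Take $A=B$ and $S=B^TB/(2k)$, so that $\|S\|_{\rm HS}=1/2$. Then
$$\mathbb E_0\langle G,BSZ\rangle=\operatorname{tr}(BSB^T)=k/2,$$
and the right side of (12) is at most $\bar Hk$. Furthermore,
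$$\mathbb E_0[1/L_S]=\det(I-S^2)^{-1/2}\le(1-\operatorname{tr}S^2)^{-1/2}=2/\sqrt3.$$
The Cauchy–Schwarz inequality gives $k^2/4\le(2/\sqrt3)\bar Hk$, so $k\le5\bar H$. $\square$

### C.3 Proof of Theorem 3.5

Put $\ell_a(t)=e^{at-a^2/2}$ and $\lambda_a=e^{a^2/2-at_a}$. Then $p_a=1/(1+\lambda_a\ell_a)$, and $\mathbb E[\ell_a(\xi)h(\xi)]=\mathbb Eh(a+\xi)$ for bounded $h$.

**Lower bound.** Suppose that $\mathsf R(\mathcal A,V)\le rd$ and $\mathsf H<\infty$. Fix $a>0$ and put $s=a\sqrt{2/d}$, which is less than $1$ for large $d$. Let $N=|Z|^2/d$ and $\psi=\langle G,Z\rangle/|Z|^2$.

Since $|T|^2\ge(1-\psi)^2|Z|^2$, we have $\mathbb E_0[N(1-\psi)^2]\le r$. Inequality (12) with $A=I$ and $S=sI$ gives
$$\mathbb E_0[L_SN^2\psi^2]\le\frac{\bar H}{(1-s)\,a\sqrt{2d}}.$$
Add $\lambda_a$ times this inequality to the preceding one, and minimize over $\psi$ inside the expectation. This yields
$$r+\frac{\lambda_a\bar H}{(1-s)\,a\sqrt{2d}}\ \ge\ \mathbb E_0\Big[\frac{\lambda_aL_SN^2}{1+\lambda_aL_SN}\Big].$$
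As $d\to\infty$, we have $N\to1$ and $\log L_S\Rightarrow a\xi-a^2/2$. By Fatou's lemma, the right side has lower limit at least
$$\mathbb E[1-p_a(\xi)]=\mathbb E\big[(1-p_a(\xi))^2+\lambda_a\ell_a(\xi)p_a(\xi)^2\big]=r+\lambda_a\,\mathbb Ep_a(a+\xi)^2.$$
Hence $\bar H\ge(a\,\mathbb Ep_a(a+\xi)^2-o(1))\sqrt{2d}$. The same bound holds for $\mathsf H=(\sqrt{\bar H}-1)^2$. The error term depends only on $(r,a,d)$. Taking the supremum over $a$ gives the lower bound.

**A saddle point.** Let $k_a(b)=b\,\mathbb Ep_a(b+\xi)^2$ for $b>0$. The function $p_a^2$ is log-concave, and convolution preserves log-concavity, so $k_a$ is log-concave. Using $p_a'=-ap_a(1-p_a)$ and $\lambda_a\ell_ap_a=1-p_a$, we find
$$(\log k_a)'(a)=\frac1a-2a\,\frac{\mathbb E[p_a(\xi)(1-p_a(\xi))^2]}{\mathbb E[p_a(\xi)(1-p_a(\xi))]}.$$
This expression is continuous in $a$ and positive for $a\le1/\sqrt2$.

As $a\to\infty$, the number $t_a$ converges to the upper $r$-quantile of $\xi$. The substitution $u=a(t-t_a)$ and dominated convergence then show that the ratio of expectations tends to $1/2$. So the expression is negative for large $a$, and it vanishes at some $a_*$. By log-concavity,
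$$\sup_{b>0}k_{a_*}(b)=k_{a_*}(a_*)\le\Psi(r).$$

**Upper bound.** Fix $\delta>0$ and let $p(t)=p_{a_*}(t-\delta)$. Then $\mathbb E(1-p(\xi))^2<r$ and $p\le e^{a_*\delta}p_{a_*}$. Apply Lemma C.1(b) with $W=V$ and $\chi(t)=p((t-d)/\sqrt{2d})$. We have
$$\mathsf R(\mathcal A,V)/d\to\mathbb E(1-p(\xi))^2<r,$$
so the risk constraint holds for large $d$.

To bound $J$, put $b=|\theta|^2/\sqrt{2d}$. Under $\mathbb E_\theta$, we can write $(|Z|^2-d)/\sqrt{2d}=b+\xi_{d,b}$, where $\xi_{d,b}$ is centered with variance $1+2b\sqrt{2/d}$. Consider any sequence $b=b_d$.

- Along a subsequence on which $b_d$ converges, $\xi_{d,b}\Rightarrow\xi$. Hence $b\,\mathbb Ep(b+\xi_{d,b})^2$ has limit at most $e^{2a_*\delta}k_{a_*}(a_*)$.
- Along a subsequence on which $b_d\to\infty$, Chebyshev's inequality gives $b\,\mathbb Ep(b+\xi_{d,b})^2\le b\,p(b/2)^2+4/b+8\sqrt{2/d}\to0$.

Therefore
$$\limsup_dJ/\sqrt{2d}\le e^{2a_*\delta}k_{a_*}(a_*).$$
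Taking $\eta=d^{-1/8}$ in Lemma C.1(b) gives the same bound for $\mathsf H/\sqrt{2d}$. Letting $\delta\downarrow0$ proves the upper bound. Comparison with the lower bound shows that $\Psi(r)=k_{a_*}(a_*)\in(0,\infty)$. $\square$

### C.4 Proof of Theorem 3.6

Let $T$, $G$ and $B$ be as in Section C.2. By (13), the fourth powers of the singular values of $B$ sum to at most $25\bar H^2=\Lambda/16$.

**Part (a).** Choose an orthonormal basis of $V$ in which each $V_j$ is spanned by a set $I_j$ of coordinates. Since $T=Z-G$,
$$(1-\gamma_j)|I_j|\ge\mathbb E_0|T_{V_j}|^2\ge|I_j|-2\sum_{i\in I_j}B_{ii}.$$
Jensen's inequality gives $\gamma_j^4|I_j|\le16\sum_{i\in I_j}B_{ii}^4$. Summing over $j$ proves the claim, because
$$\sum_iB_{ii}^4\le\sum_i\big((B^TB)_{ii}\big)^2\le\|B^TB\|_{\rm HS}^2.$$

**Part (b).** At most $\Lambda$ singular values of $B$ exceed $1/2$. Thus $|(I-B)^Tv|\ge|v|/2$ on a subspace of codimension at most $\Lambda$. Let $W$ be spanned by the eigenvectors of $(I-B)(I-B)^T$ with eigenvalue below $1/4$. The min-max principle gives $\dim W\le\Lambda$.

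Under $\mathbb E_0$, the vector $(I-B)Z$ has the law of $(Z-Z_W)/2$ plus an independent centered Gaussian vector. By Jensen's inequality,
$$\mathbb E_0\|(I-B)Z\|_{\mathcal F}^2\ge\tfrac14\,\mathbb E_0\|Z-Z_W\|_{\mathcal F}^2.$$

We now use Pisier's inequality (Pisier, 1989, Theorem 2.5, with John's theorem). It states that there is a universal $C_0$ such that, for every norm on $\mathbb R^d$ and every square-integrable $\Theta:\mathbb R^d\to\mathbb R^d$,
$$\mathbb E_0\big\|\mathbb E_0[\Theta(Z)Z^T]\,Z\big\|^2\le C_0\log^2(2d)\,\mathbb E_0\|\Theta(Z)\|^2.$$
It extends to seminorms by approximation. Take $\Theta(Z)=\mathbb E_0[T\mid Z]$, for which $\mathbb E_0[\Theta(Z)Z^T]=I-B$. Conditional Jensen's inequality and Lemma C.1(a) give
$$\mathbb E_0\|(I-B)Z\|_{\mathcal F}^2\le C_0\log^2(2d)\,\mathsf R(\mathcal A,\mathcal F).$$
The claim follows with $c=1/(4C_0)$.

**Part (c).** Put $x_0=8\log(2d)$ and $s=2\sqrt{mx_0}+2x_0$. By Laurent and Massart (2000, Lemma 1),
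$$\mathbb P_0(|Z_W|^2>m+s)\le e^{-x_0}.$$
Let $\chi$ equal $1$ on $[0,m+s]$, equal $0$ on $[m+2s,\infty)$, and be linear in between. Since $\|\cdot\|_{\mathcal F}\le|\cdot|$ and $\mathbb E_0|Z_W|^4\le3m^2$, Lemma C.1(b) gives
$$\mathsf R(\mathcal A,\mathcal F)\le2\,\mathbb E_0\|Z-Z_W\|_{\mathcal F}^2+2\sqrt3\,m\,e^{-x_0/2}\le2\,\mathbb E_0\|Z-Z_W\|_{\mathcal F}^2+\frac1d.$$

For $\theta\in W$ with $x=|\theta|^2$, the variable $|Z_W|^2$ has mean $m+x$ and variance $2m+4x$. If $x\ge4s$, Chebyshev's inequality gives
$$x\,\mathbb E_\theta\chi(|Z_W|^2)^2\le\frac{4(2m+4x)}x\le\frac{2m}s+16.$$
If $x<4s$, the left side is at most $4s$. Since $s\ge\sqrt m$ and $s\ge8$, we obtain $J\le4s$. Lemma C.1(b) with $\eta=1/2$ now gives $\mathsf H\le C(\sigma)s$, which is the stated bound. $\square$
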